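# An Exact Prediction Divergence Criterion for Exponential Families and Loss Efficient Selection of Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Prediction Divergence Criterion (PDC) of Guerrier and Victoria-Feser puts the candidate model in the first argument of a Bregman divergence, whereas the criteria of Akaike and Efron put it in the second. For squared error the order is immaterial. We ask what it changes elsewhere. In a smooth continuous exponential family, with candidates that are affine in the canonical parameter and a bias-corrected fit of the full family as reference, the penalty of the PDC is exactly the dimension of the candidate, however misspecified the candidate is. We prove a dimension-free deviation inequality for the resulting criterion and apply it to $n$ Gaussian observations on $p\le(1-\delta)n$ variables, with $\delta>0$ fixed. For every covariance matrix and every prespecified list of $M\ge2$ graphs with $\log M=o(p)$, the selected maximum likelihood estimator has Stein loss within a factor $1+O_P(\sqrt{\log M/p})$ of the best in the list. No sparsity, decomposability or eigenvalue condition is needed. In the worst case no selection rule improves this rate, and no rule is uniformly loss efficient when $p/n$ has a finite limit above one.

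## 1 Introduction

Counting parameters is the simplest way to penalize a model, but outside Gaussian linear regression it is usually an approximation. The penalty of the AIC (Akaike, 1974) needs one correction when the dimension is comparable to the sample size (Hurvich and Tsai, 1989) and another when the candidate is wrong (Takeuchi, 1976). Both difficulties arise when a large Gaussian graphical model is chosen. Moreover, unless the graph is decomposable, its maximum likelihood estimator (MLE) has in general no closed form.

Guerrier and Victoria-Feser (2015) proposed to score a model by the Bregman divergence from its out-of-sample prediction to the in-sample prediction of a larger model. They expressed the required penalty, the *divergence optimism*, as a covariance, and evaluated it for squared error in linear regression. Squared error is symmetric, and this hides a peculiarity of their definition: the candidate occupies the opposite argument to the one it has in the AIC and in the optimism theorem of Efron (2004). What is the penalty when the divergence is not symmetric, and how well does the criterion then select?

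In this paper we answer both questions for the Kullback–Leibler divergence of a smooth continuous exponential family. If the larger model is correct and its fit is bias-corrected, the penalty of a canonical affine submodel is exactly its dimension. This identity is a short consequence of integration by parts, and the criterion is an instance of the unbiased risk estimate of Deledalle (2017). Our main contribution is to show that the structure behind it also controls the *deviations* of the criterion, with no bound on the derivatives of the MLE.

For Gaussian graphical models with $p/n$ bounded away from one from below, this yields an oracle inequality for Stein's loss with leading constant one and no additive remainder. The closest guarantees we know for graph selection, due to Verzelen (2010) and Giraud et al. (2012), concern other losses. They allow $p>n$ and longer lists, but restrict the graphs and lose a constant or a logarithmic factor. We show that, for Stein's loss, losing at least a constant factor is unavoidable in those regimes. More precisely, let $p\to\infty$ and $p/n\to\gamma\in[0,\infty)\setminus\{1\}$. Uniformly loss efficient selection among $M\ge2$ graphs is possible if and only if $\gamma<1$ and $\log M=o(p)$, and the PDC then achieves it.

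Section 2 gives an example. Section 3 derives the criterion and its deviation inequality. Section 4 treats Gaussian graphical models and gives the lower bounds. Earlier work is reviewed in Appendix A, the proofs are in Appendix B, and the standard results they use are stated in Appendix C.

## 2 An Illustrative Example: The Spherical Covariance Model

Let $S$ be the second moment matrix of $n\ge p+4$ independent $\mathcal N_p(0,\Sigma)$ vectors. Consider the one-parameter model $\Sigma=\sigma^2I$, whose MLE is $\hat\Sigma=(\operatorname{tr}S/p)I$. The penalty that makes its negative log-likelihood unbiased for the out-of-sample value is

$$\frac{np}{2}\left(\mathbb E\left[\frac{\operatorname{tr}\Sigma}{\operatorname{tr}S}\right]-1\right).$$

This equals $np/(np-2)$ at $\Sigma=I$ and tends to $np/(n-2)$ as $\Sigma$ approaches a matrix of rank one. A single parameter can thus cost anything from about $1$ to about $p$, depending on the unknown $\Sigma$.

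In the order used by the PDC, with $nS/(n-p-1)$ as reference, the penalty is instead

$$-\frac{n-p-1}{2p}\operatorname{cov}\left(\operatorname{tr}S,\operatorname{tr}S^{-1}\right).$$

By Theorem 1 below, this equals $1$ for every $\Sigma$. For a graph with edge set $E$, the same theorem gives $p+|E|$.

## 3 The Prediction Divergence Criterion in an Exponential Family

**Setting A:** *The observation $Y$ lies in a Euclidean space $\mathbb V$ and has Lebesgue density*

$$f(y)=h(y)\exp\{\langle\theta,y\rangle-A(\theta)\},\qquad\theta\in\Theta,$$

*where the natural parameter space $\Theta$ is open and $h\ge0$ is continuously differentiable on all of $\mathbb V$. The statistic $\tilde\theta=-\nabla\log h(Y)$ belongs to $\Theta$ almost surely. The candidates are*

$$\mathcal M_j=\Theta\cap(\theta_j+\mathcal L_j),\qquad j=1,\dots,M,$$

*where $\theta_j\in\Theta$ and $\mathcal L_j$ is a linear subspace of dimension $d_j\ge1$. They are fixed in advance, need not be nested in one another, and need not contain $\theta$.*

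Let $\mu=\nabla A(\theta)=\mathbb E[Y]$, let $\psi$ be the convex conjugate of $A$, and let

$$D(u,v)=\psi(u)-\psi(v)-\langle u-v,\nabla\psi(v)\rangle .$$

This is the Kullback–Leibler divergence $\mathrm{KL}(P_u\|P_v)$ between the members of the family with means $u$ and $v$.

Write $\hat Y_j$ for the mean fitted by maximum likelihood in $\mathcal M_j$, and $\Pi_j$ for the orthogonal projection on $\mathcal L_j$. The MLE exists almost surely. Sufficiency and the likelihood equations (Brown, 1986) give

$$\hat Y_j\text{ is a function of }\Pi_jY,\qquad\Pi_j\hat Y_j=\Pi_jY.\tag{1}$$

The loss of candidate $j$ is $L_j=D(\hat Y_j,\mu)$.

We take the full family as the larger model, with prediction $\tilde Y=\nabla A(\tilde\theta)$. The prediction divergence is $\mathrm{PDC}_j=\mathbb E[D(\hat Y_j^0,\tilde Y)]$, where $\hat Y_j^0$ is computed from an independent copy of $Y$. By Theorem 1 of Guerrier and Victoria-Feser (2015), its divergence optimism is $\operatorname{tr}\operatorname{cov}(\hat Y_j,\nabla\psi(\tilde Y))$. The next result, proved in Appendix B.1, evaluates this trace.

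**Theorem 1:** *In Setting A, suppose that $\tilde\theta$ and $\hat Y_j$ have finite second moments. Then $\mathbb E[\tilde\theta]=\theta$ and*

$$\operatorname{tr}\operatorname{cov}\left(\hat Y_j,\nabla\psi(\tilde Y)\right)=d_j .$$

We therefore define

$$\widehat{\mathrm{PDC}}_j=D(\hat Y_j,\tilde Y)+d_j,\qquad\hat\jmath\in\operatorname*{argmin}_{1\le j\le M}\widehat{\mathrm{PDC}}_j.\tag{2}$$

For Gaussian regression with known variance $\sigma^2$, this is formula (15) of Guerrier and Victoria-Feser (2015) divided by $2\sigma^2$.

**Remark A:** *Their selection rule compares each model with the next one in a sequence. We hold the larger model fixed, because adjacent comparisons can stop at a gap in the signal. With orthogonal covariates and coefficients $(1,0,1,0)$, the adjacent rule keeps only the first covariate with limiting probability at least $1/2$.*

The order of the arguments is essential in Theorem 1. Consider a one-dimensional candidate $\Theta\cap(\theta^*+\mathbb Rv)$. Its pseudo-true value is $\theta^*$ when

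$$\langle v,\nabla A(\theta)-\nabla A(\theta^*)\rangle=0.\tag{3}$$

In Akaike's order, its large-sample penalty is then Takeuchi's ratio

$$T=\frac{\langle v,\nabla^2A(\theta)v\rangle}{\langle v,\nabla^2A(\theta^*)v\rangle}.$$

The following theorem is proved in Appendix B.2.

**Theorem 2:** *In Setting A with $\dim\mathbb V\ge2$, we have $T=1$ for all $\theta,\theta^*\in\Theta$ and $v\ne0$ satisfying (3) if and only if the family is Gaussian with fixed covariance.*

Unbiasedness alone says little about the selected model. Put $N=\tilde\theta-\theta$. Expanding the divergences gives

$$\widehat{\mathrm{PDC}}_j=L_j+D(\mu,\tilde Y)-\xi_j,\qquad\xi_j=\langle N,\hat Y_j-\mu\rangle-d_j.\tag{4}$$

The middle term is common to all candidates, so it is enough to show that $\xi_j$ is small relative to $L_j$. We use two assumptions on the true distribution. Neither involves the candidates.

(A.1) There are $b>0$, a Borel set $\mathcal E\subset\{h>0\}$ and a Borel function $\bar f\ge0$ with $\int\bar f\le1$ such that, for all $y\in\mathcal E$ and $v\in\mathbb V$,

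$$\bar f(y+v)\ge f(y)\exp\{-\langle N(y),v\rangle-b\|v\|^2/2\}.$$

(A.2) There are $\kappa\ge1$ and $r>0$ such that, for every mean parameter $u$,

$$D(u,\mu)\ge\kappa^{-1}\min\left\{b\|u-\mu\|^2,\;r\sqrt b\,\|u-\mu\|\right\}.$$

**Remark B:** *If $h>0$ and $-\nabla^2\log h\preceq bI$, then (A.1) holds with $\bar f=f$ and $\mathcal E=\mathbb V$. The general form accommodates densities that vanish at a boundary. An invertible linear transformation of $Y$ leaves $L_j$, $\xi_j$ and $d_j$ unchanged. The assumptions may therefore be checked after such a transformation, even one that depends on $\theta$.*

Let $d_*=\min_jd_j$. The proof of the next theorem is in Appendix B.3.

**Theorem 3:** *Assume Setting A and (A.1), and let $x\ge1$.*

*(i) For each $j$, the probability that $Y\in\mathcal E$ and at least one of the inequalities*

$$|\xi_j|\le9\sqrt{bx}\,\|\hat Y_j-\mu\|+7x,\qquad d_j\le4b\|\hat Y_j-\mu\|^2+x\tag{5}$$

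*fails is at most $5e^{-x}$.*

*(ii) Assume also (A.2) and that*

$$\epsilon:=66\kappa\sqrt{\frac{x+\log M}{\min(d_*,r^2)}}\le\frac12.$$

*Then*

$$\Pr\left(L_{\hat\jmath}>(1+4\epsilon)\min_jL_j\right)\le5e^{-x}+\Pr(Y\notin\mathcal E).$$

The first bound in (5) contains neither $d_j$ nor $\dim\mathbb V$. It has the form familiar from Gaussian least squares, although $\hat Y_j$ may be highly nonlinear in $Y$.

## 4 Selection of Gaussian Graphical Models

**Setting B:** *We observe independent $X_1,\dots,X_n\sim\mathcal N_p(0,\Sigma)$, with $\Sigma$ positive definite, and put $S=n^{-1}\sum_iX_iX_i^T$. Candidate $j$ requires $\Sigma^{-1}\in\mathcal L_j$, where $\mathcal L_j$ is a fixed $d_j$-dimensional space of symmetric matrices containing a positive definite matrix. Its MLE is $\hat\Sigma_j$, and its loss is $n/2$ times Stein's loss:*

$$L_j=\frac n2\left\{\operatorname{tr}(\hat\Sigma_j\Sigma^{-1})-\log\det(\hat\Sigma_j\Sigma^{-1})-p\right\}.$$

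An undirected graph with edge set $E_j$ corresponds to the matrices whose off-diagonal entries vanish outside $E_j$, so that $d_j=p+|E_j|$. Equality constraints on the entries of $\Sigma^{-1}$ are also covered.

Suppose that $n\ge p+4$ and put $m=n-p-1$. Then Setting A holds with the trace inner product and

$$Y=S,\quad\theta=-\tfrac n2\Sigma^{-1},\quad h(S)\propto(\det S)^{m/2}1_{\{S\succ0\}},\quad\tilde\theta=-\tfrac m2S^{-1},\quad\tilde Y=\tfrac nmS .$$

The moment conditions of Theorem 1 hold too. Indeed, $S^{-1}$ has finite second moments, and $\operatorname{tr}(H\hat\Sigma_j)=\operatorname{tr}(HS)$ for a positive definite $H\in\mathcal L_j$. Rule (2) minimizes

$$(n-p-1)\operatorname{tr}(S^{-1}\hat\Sigma_j)-n\log\det\hat\Sigma_j+2d_j.\tag{6}$$

There is no tuning constant. The log-determinant has the opposite sign to the one it has in the AIC, which is $n\log\det\hat\Sigma_j+2d_j$.

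### 4.1 Loss Efficiency

Our main result is proved in Appendix B.4.

**Theorem 4:** *There is an absolute constant $C$ with the following property. In Setting B, let $n\ge p+4$ and $p\le(1-\delta)n$ with $0<\delta<1$. Let $x\ge1$ and suppose that*

$$\eta:=\frac{C}{\delta^4}\sqrt{\frac{x+\log M}{\min(d_*,n)}}\le1 .$$

*Then, for every $\Sigma$, a minimizer $\hat\jmath$ of (6) satisfies*

$$\Pr\left(L_{\hat\jmath}\le(1+\eta)\min_{1\le j\le M}L_j\right)\ge1-6e^{-x}.$$

For graphs, $\min(d_*,n)\ge p$. A strictly nested sequence of graphs has at most $p^2$ members, so the PDC is loss efficient along every prespecified sequence when $p\to\infty$ with $\delta$ fixed. The graphs may be dense and non-decomposable, and all of them may be wrong.

**Remark C:** *The proof gives $C=2^{23}$. We have not tried to make this numerically useful; the content of the theorem is the rate and its uniformity. Lists of graphs constructed from the same data are not covered.*

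### 4.2 Lower Bounds

In this subsection a *rule* is any function of the sample, possibly randomized, that returns a candidate $\check\jmath$. The first lower bound, proved in Appendix B.5, matches the rate of Theorem 4 for graphs.

**Theorem 5:** *There is an absolute constant $c>0$ with the following property. For all $n\ge p$ and all integers $1\le k\le cp$, there is a list of $M=2^k$ graphs such that every rule satisfies*

$$\sup_\Sigma\Pr\left(L_{\check\jmath}\ge\left(1+c\sqrt{k/p}\right)\min_jL_j\right)\ge c .$$

Criterion (6) needs $S$ to be invertible. The second lower bound, proved in Appendix B.6, shows that without assumptions on $\Sigma$ the restriction on $p/n$ belongs to the problem.

**Theorem 6:** *Let $p/n\to\gamma\in(1,\infty)$. There is $c_\gamma>0$ such that, for all large $n$, there are two decomposable graphs whose MLEs exist almost surely and for which every rule satisfies*

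$$\sup_\Sigma\Pr\left(L_{\check\jmath}\ge(1+c_\gamma)\min(L_1,L_2)\right)\ge c_\gamma .$$

Call a sequence of rules *uniformly loss efficient* if $L_{\check\jmath}/\min_jL_j\to1$ in probability, uniformly over $\Sigma$ and over all lists of at most $M$ graphs whose MLEs exist almost surely. Theorems 4 to 6 give the following characterization.

**Corollary 1:** *In Setting B, let $p\to\infty$, $p/n\to\gamma\in[0,\infty)\setminus\{1\}$ and $M=M_n\ge2$. A uniformly loss efficient rule exists if and only if $\gamma<1$ and $\log M=o(p)$. In that case (6) defines such a rule.*

We do not settle the case $\gamma=1$, although Theorem 4 allows $\delta\to0$ provided that $\log M=o(\delta^8p)$.

# Appendices

## A Related model selection methods

Unbiased risk estimation by integration by parts goes back to Stein (1981), to Hudson (1978) for exponential families, and to Haff (1979) for the Wishart law. Wiesel et al. (2010) apply it to decomposable graphical models. The closest precursor of Theorem 1 is Theorem 4.1 of Deledalle (2017). For a predictor with bounded weak derivatives, it estimates the same Kullback–Leibler risk with the trace of the Jacobian as penalty. Theorem 1 adds that, under (1), this penalty is the dimension and no condition on derivatives is needed. Deledalle's analysis of the error of the estimate consists of mean square bounds. For Gaussian noise, Bellec and Zhang (2021) compute the variance of Stein's estimate by a second integration by parts.

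Loss efficiency for least squares was studied by Shibata (1981) and Li (1987). Ding et al. (2021) prove efficiency of a Takeuchi-type criterion under regularity conditions.

For covariance models, Verzelen (2010) obtains oracle inequalities with no condition on $\Sigma$. They concern the Kullback–Leibler divergence in Akaike's order and directed graphs compatible with a given ordering, and their leading constant is unspecified. Giraud et al. (2012) select undirected graphs under a degree condition, and match the oracle for a regression loss up to a factor of order $\log p$. Devijver and Gallopin (2018) treat block-diagonal models, and Foygel and Drton (2010) prove consistency of an extended BIC over decomposable graphs. Boileau et al. (2021) give oracle results for cross-validated selection of covariance estimators under a Frobenius-type risk. We know of no earlier counterpart of Theorem 4 for MLEs on arbitrary graphs with $p$ proportional to $n$.

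Two ideas in our proofs come from elsewhere. Exponentiating an integration by parts through a change of variables is familiar from the Cameron–Martin formula and from the analysis of log-gases. The construction in Theorem 6 uses the difficulty of detecting a negative Wishart spike, a phenomenon studied by Perry et al. (2018).

## B Proofs

### B.1 Proof of Theorem 1

We have $\nabla f=-Nf$ on $\{h>0\}$. Elsewhere $\nabla f=0$, because $f$ is nonnegative and differentiable. Choose orthonormal coordinates whose first $d_j$ axes span $\mathcal L_j$, and set $\hat Y_j=\Pi_jy$ wherever the MLE is undefined.

If a $C^1$ function on a line and its derivative are both integrable, the derivative integrates to zero. Applying this to $f$ along each axis, with Fubini's theorem, gives $\mathbb E[N]=0$.

Now apply it to $\hat Y_{j,i}f$ along axis $i$. By (1), $\hat Y_{j,i}=y_i$ for $i\le d_j$, while $\hat Y_{j,i}$ does not depend on $y_i$ for $i>d_j$. Integrability follows from the Cauchy–Schwarz inequality. Hence $\mathbb E[N_i\hat Y_{j,i}]=1_{\{i\le d_j\}}$. Summing over $i$ and using $\nabla\psi(\tilde Y)=\tilde\theta$ completes the proof. □

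### B.2 Proof of Theorem 2

If the family is Gaussian with fixed covariance, $\nabla^2A$ is constant and $T=1$.

Conversely, fix $\theta^*$ and $v\neq0$, and write $A''$ and $A'''$ for the derivatives of $A$ at $\theta^*$. Equation (3) defines a smooth hypersurface through $\theta^*$ with tangent space $\{w:A''[v,w]=0\}$. Differentiating $T=1$ along it gives $A'''[v,v,w]=0$ whenever $A''[v,w]=0$.

The cubic form $A'''[v,v,v]$ therefore has zero tangential derivative on the ellipsoid $A''[v,v]=1$. The ellipsoid is connected, so the form is constant on it. Being odd, it vanishes. Since $\theta^*$ is arbitrary, $A$ is quadratic and the family is Gaussian with fixed covariance. □

### B.3 Proof of Theorem 3

By Remark B we may take $b=1$. Fix $j$ and omit it from the notation. By (1),

$$\hat Y-\mu=Z+W,\qquad Z=\Pi(Y-\mu)\in\mathcal L,\qquad W\in\mathcal L^\perp,$$

where $W$ is a measurable function of $Z$. We first prove two lemmas.

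**Lemma A-1:** *Let $v=v_1+v_2$, where $v_2:\mathcal L\to\mathcal L^\perp$ is measurable and $z\mapsto z+v_1(z)$ is a $C^1$ diffeomorphism of $\mathcal L$ with Jacobian determinant $J>0$. Then*

$$\mathbb E\left[1_{\mathcal E}\,J(Z)\exp\{-\langle N,v(Z)\rangle-\|v(Z)\|^2/2\}\right]\le1 .$$

*Proof:* By (A.1), the left side is at most

$$\int_{\mathcal L}\int_{\mathcal L^\perp}\bar f\big(\mu+z+v_1(z)+w+v_2(z)\big)J(z)\,dw\,dz .$$

Translate $w$ by $v_2(z)$ in the inner integral, and then change variables in the outer one. The result is $\int\bar f\le1$. □

**Lemma A-2:** $\Pr(Y\in\mathcal E,\ d>4\|Z\|^2+x)\le e^{-x}$.

*Proof:* For $w\in\mathcal L^\perp$ put $\bar f_2(w)=\int_{\mathcal L}\bar f(\mu+z+w)\,dz$. If $y=\mu+z+w\in\mathcal E$, integrating (A.1) over $v\in\mathcal L$ gives

$$\bar f_2(w)\ge(2\pi)^{d/2}e^{\|\Pi N(y)\|^2/2}f(y)\ge(2\pi)^{d/2}f(y).$$

Since $\int\bar f_2\le1$,

$$\mathbb E\left[1_{\mathcal E}\,e^{-4\|Z\|^2}\right]\le(2\pi)^{-d/2}(\pi/4)^{d/2}=8^{-d/2}\le e^{-d}.$$

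Markov's inequality gives the claim. □

*Proof of (i):* We bound the two parts of $\xi=\langle N,W\rangle+(\langle N,Z\rangle-d)$.

For the first part, apply Lemma A-1 with $v_1=0$ and $v_2=\pm\sqrt{2x}\,W/\|W\|$, taking $v_2=0$ when $W=0$. Markov's inequality yields

$$\Pr\left(Y\in\mathcal E,\ |\langle N,W\rangle|>\sqrt{2x}\,\|W\|\right)\le2e^{-x}.\tag{A-1}$$

For the second part, put

$$\rho^2=4(d+x),\qquad R=(\|z\|^2+\rho^2)^{1/2},\qquad\phi(z)=z/R.$$

The matrix $\nabla\phi=I/R-zz^T/R^3$ has eigenvalues in $[0,1/\rho]$, and

$$R\operatorname{div}\phi=d-\|z\|^2/R^2.\tag{A-2}$$

Let $t=\pm\sqrt x$. Then $|t|/\rho\le1/2$, so $z\mapsto z+t\phi(z)$ is a diffeomorphism. As $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, its Jacobian satisfies

$$\log J\ge t\operatorname{div}\phi-t^2d/\rho^2\ge t\operatorname{div}\phi-x/4 .$$

Lemma A-1 with $v=t\phi$, together with $\|\phi\|\le1$, gives

$$\mathbb E\left[1_{\mathcal E}\exp\{-t(\langle N,\phi(Z)\rangle-\operatorname{div}\phi(Z))\}\right]\le e^{3x/4}.$$

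Hence $|\langle N,\phi\rangle-\operatorname{div}\phi|\le2\sqrt x$ on $\mathcal E$, except with probability at most $2e^{-x}$. Multiplying by $R$ and using (A-2), we obtain

$$\Pr\left(Y\in\mathcal E,\ |\langle N,Z\rangle-d|>2\sqrt x\,R+1\right)\le2e^{-x}.\tag{A-3}$$

Suppose that $Y\in\mathcal E$ and that none of the events in Lemma A-2, (A-1) and (A-3) occurs. Then $d\le4\|Z\|^2+x$, which implies the second inequality in (5). It also gives $R^2\le17\|Z\|^2+8x$. Consequently

$$|\xi|\le\sqrt x\left(2\sqrt{17}\,\|Z\|+\sqrt2\,\|W\|\right)+2\sqrt8\,x+1\le\sqrt{70x}\,\|\hat Y-\mu\|+7x .$$

*Proof of (ii):* Apply (i) to every candidate with $x'=x+\log M$. Outside an event of probability at most $5e^{-x}+\Pr(Y\notin\mathcal E)$, all the resulting inequalities hold.

Put $g_j=\|\hat Y_j-\mu\|$. The condition $\epsilon\le1/2$ implies $x'\le d_j/2$, so (5) gives $d_j\le8g_j^2$ and $x'\le4g_j^2$. Hence $|\xi_j|\le23\sqrt{x'}\,g_j$. On the other hand, (A.2) gives

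$$L_j\ge\kappa^{-1}g_j\min(g_j,r)\ge\kappa^{-1}g_j\sqrt{\min(d_*,r^2)/8}.$$

Since $23\sqrt8<66$, we have $|\xi_j|\le\epsilon L_j$ for all $j$. By (4), $(1-\epsilon)L_{\hat\jmath}\le(1+\epsilon)\min_jL_j$. Finally, $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$. □

### B.4 Proof of Theorem 4

By Remark B, applied to $S\mapsto\Sigma^{-1/2}S\Sigma^{-1/2}$, we may take $\Sigma=I$. Scalar functions act on symmetric matrices through their eigenvalues, and $\|\cdot\|$ is the Frobenius norm. For $S\succ0$,

$$f(S)=\mathcal Z^{-1}e^{-\operatorname{tr}u(S)},\qquad N=u'(S),\qquad u(t)=\tfrac n2t-\tfrac m2\log t,$$

where $\mathcal Z$ is the normalizing constant.

This density vanishes outside a cone, so $\bar f=f$ cannot satisfy (A.1). We construct $\bar f$ by stretching the small eigenvalues over a half-line.

**Lemma A-3:** *For $0<a\le1$, Assumption (A.1) holds with $\mathcal E=\{S\succeq2aI\}$ and $b=2n/a^2$.*

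*Proof:* Let $\chi(z)=z$ for $z\ge a$ and $\chi(z)=ae^{z/a-1}$ for $z<a$. This is a convex $C^1$ bijection from $\mathbb R$ onto $(0,\infty)$, with $\chi'(z)=e^{-(1-z/a)_+}\le1$. Define

$$w(z)=u(\chi(z))-p\log\chi'(z),\qquad\bar f(H)=\mathcal Z^{-1}e^{-\operatorname{tr}w(H)}.$$

We first check that $\int\bar f\le1$. Write $\mathcal Z$ by Weyl's formula (C.1) and substitute $t_i=\chi(z_i)$. We have

$$|\chi(z_i)-\chi(z_k)|\ge\min\{\chi'(z_i),\chi'(z_k)\}\,|z_i-z_k|\ge\chi'(z_i)\chi'(z_k)\,|z_i-z_k|.$$

Each index occurs in $p-1$ pairs and once in the Jacobian. Therefore

$$\mathcal Z\ge c_p\int_{\mathbb R^p}\prod_{i<k}|z_i-z_k|\prod_i\chi'(z_i)^pe^{-u(\chi(z_i))}\,dz=\int e^{-\operatorname{tr}w(H)}\,dH .$$

Next we claim that, for $t\ge2a$ and all real $z$,

$$w(z)\le u(t)+u'(t)(z-t)+\frac n{a^2}(z-t)^2.\tag{A-4}$$

For $z\ge a$, Taylor's formula gives this with the smaller coefficient $n/(4a^2)$, because $u''\le n/(2a^2)$ on $[a,\infty)$.

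For $z=a(1-s)$ with $s>0$, we have $w(z)\le u(a)+(m/2+p)s$. Apply the previous case to $u(a)$, and use $u'(t)(a-z)\le ns/2$ and $(a-t)^2\le(z-t)^2$. This gives

$$w(z)\le u(t)+u'(t)(z-t)+\frac n{4a^2}(z-t)^2+\frac{3n}2s .$$

Since $(z-t)^2\ge a^2(1+s)^2\ge4a^2s$, (A-4) follows.

Finally, let $S\in\mathcal E$ have eigenpairs $(t_i,e_i)$ and let $H$ have eigenpairs $(z_k,e_k')$. As in the proof of Klein's inequality, sum (A-4) over all $(t_i,z_k)$ with weights $\langle e_i,e_k'\rangle^2$. We obtain

$$\operatorname{tr}w(H)\le\operatorname{tr}u(S)+\langle u'(S),H-S\rangle+\frac n{a^2}\|H-S\|^2,$$

which is (A.1) with $v=H-S$. □

*Proof of Theorem 4:* Take $a=\delta^2/32$. Since $\sqrt p\le(1-\delta/2)\sqrt n$, result (C.2) with $t=\delta\sqrt n/4$ gives

$$\Pr(S\notin\mathcal E)\le e^{-\delta^2n/32}.$$

For $g>-1$ we have $g-\log(1+g)\ge g^2/\{2(1+|g|)\}$. Let $U\succ0$ and $F=\|U-I\|$. Summing over the eigenvalues of $U-I$ gives

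$$D(U,I)\ge\frac{nF^2}{4(1+F)}\ge\frac n8\min(F^2,F).$$

Thus (A.2) holds with $\kappa=8b/n=2^{14}\delta^{-4}$ and $r^2=b\ge n$.

With $C=2^{23}$, the quantity $\epsilon$ of Theorem 3(ii) satisfies $4\epsilon\le\eta\le1$. The condition $\eta\le1$ also gives $x\le\delta^2n/32$, so that $\Pr(S\notin\mathcal E)\le e^{-x}$. The result follows from Theorem 3(ii). □

### B.5 Proof of Theorem 5

Let $g=\lfloor p/(2k)\rfloor$. By taking $c$ small, we may assume that $g$ and $n$ exceed any given absolute constants. Choose $kg$ disjoint pairs of vertices and divide them into $k$ groups of $g$ pairs. For each $J\subset\{1,\dots,k\}$, the list contains the graph whose edges are the pairs in the groups indexed by $J$.

Let $\Sigma$ have unit diagonal, correlation $\sigma_i\rho$ on pair $i$, and zeros elsewhere. The $\sigma_i$ are independent uniform signs, and $\rho=\alpha/\sqrt n$ with $\alpha\in[1/2,2]$ chosen below. Expectations include the signs.

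Let $s_i$ and $\hat\rho_i$ be the covariance and correlation of pair $i$ computed from $S$, and put $T_i=n\rho s_i/(1-\rho^2)$. All the MLEs are block-diagonal, and adding edge $i$ changes the loss by

$$\Delta_i=-\tfrac n2\log(1-\hat\rho_i^2)-\sigma_iT_i .$$

The likelihood of $\sigma_i$ is proportional to $e^{\sigma_iT_i}$, so

$$B_i:=\mathbb E[\Delta_i\mid X_1,\dots,X_n]=-\tfrac n2\log(1-\hat\rho_i^2)-T_i\tanh T_i .$$

The pairs $(\Delta_i,B_i)$ are independent and identically distributed.

Their fourth moments are bounded uniformly in $\alpha$ and large $n$. For $T_i$ this follows from moment bounds for sums of independent variables. For the logarithm, use $-\log(1-\hat\rho_i^2)\le\hat\rho_i^2/(1-\hat\rho_i^2)$ and the regression representation

$$\frac{\hat\rho_i^2}{1-\hat\rho_i^2}\overset d=\frac{\left(\zeta+\rho(1-\rho^2)^{-1/2}\chi_n\right)^2}{\chi^2_{n-1}},$$

in which $\zeta\sim\mathcal N(0,1)$, $\chi_n$ and $\chi^2_{n-1}$ are independent.

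Along any sequence $\alpha_n\to\alpha$, the central limit theorem therefore gives, with convergence of first and second moments,

$$(\Delta_i,B_i)\Rightarrow\left(V^2/2-\alpha V,\ V^2/2-\alpha V\tanh(\alpha V)\right),\qquad V\sim\mathcal N(\alpha,1).$$

The limiting mean is $(1-\alpha^2)/2$. By continuity in $\alpha$, for large $n$ we can choose $\alpha=\alpha_n$ so that $\mathbb E[\Delta_i]=\mathbb E[B_i]=0$, and then $\alpha_n\to1$. With this choice, $\mathbb E[\Delta_i^2]\to1/2$ and $\mathbb E[B_i^2]\to v_0>0$. Moreover $v_0<1/2$, because

$$\mathbb E[\Delta_i^2]-\mathbb E[B_i^2]=\mathbb E[(\Delta_i-B_i)^2]\to\mathbb E\left[V^2(1-\tanh V)^2\right]>0 .$$

Let $\Delta^{(l)}$ and $B^{(l)}$ be the sums over group $l$. By (C.4), there is an absolute $c_1>0$ such that, for large $g$ and $n$,

$$\mathbb E|\Delta^{(l)}|-\mathbb E|B^{(l)}|\ge2c_1\sqrt g .$$

A rule selecting $\check J$ has regret

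$$\mathcal R=L_{\check J}-\min_JL_J=\sum_{l=1}^k\left\{1_{\{l\in\check J\}}\Delta^{(l)}-\min(\Delta^{(l)},0)\right\}.$$

Conditioning on the data gives $\mathbb E[1_{\{l\in\check J\}}\Delta^{(l)}]\ge-\mathbb E|B^{(l)}|/2$, while $\mathbb E[\min(\Delta^{(l)},0)]=-\mathbb E|\Delta^{(l)}|/2$. Hence $\mathbb E[\mathcal R]\ge c_1k\sqrt g$. Also $0\le\mathcal R\le\sum_l|\Delta^{(l)}|$, so $\mathbb E[\mathcal R^2]\le k^2g$. The Paley–Zygmund inequality yields

$$\Pr\left(\mathcal R\ge c_1k\sqrt g/2\right)\ge c_1^2/4 .$$

Since $\det\Sigma\le1$, the empty graph satisfies

$$\mathbb E[L_\emptyset]\le\frac{np}2\left\{\frac{\rho^2}{1-\rho^2}-\mathbb E\log\frac{\chi_n^2}n\right\}\le C_1p$$

for an absolute $C_1$. Thus $\min_JL_J\le8C_1p/c_1^2$, except with probability at most $c_1^2/8$.

As $k\sqrt g\ge\sqrt{kp}/2$, we conclude that, with probability at least $c_1^2/8$,

$$\frac{\mathcal R}{\min_JL_J}\ge\frac{c_1^3}{32C_1}\sqrt{\frac kp}.$$

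This probability is an average over the signs, so the same bound holds for at least one $\Sigma$. □

### B.6 Proof of Theorem 6

Put $\beta=\min(\gamma-1,1)/2$, $s=\lfloor\beta n\rfloor$ and $\nu=p-s$, so that $\nu/n\to\gamma-\beta>1$. Choose disjoint vertex sets $I_1$ and $I_2$ of size $s$. Graph $j$ is complete on $I_j$ and has no other edge. Its MLE agrees with $S$ on $I_j\times I_j$ and on the diagonal, and vanishes elsewhere.

For $a\in\{1,2\}$ and $0\le\tau<1$, define a hypothesis $H_{a,\tau}$ as follows. Draw $v$ uniformly from the unit sphere in the $\nu$ coordinates outside $I_{3-a}$, and set

$$\Sigma=I-(1-\tau)vv^T.$$

Let $Q_{a,\tau}$ be the resulting marginal law of the $n\times p$ data matrix, and let $Q$ be its law under $\Sigma=I$. The value $\tau=0$ serves only as a limit.

*The hypotheses cannot be separated.* Under both $Q$ and $Q_{a,\tau}$, the columns in $I_{3-a}$ are standard normal and independent of the remaining $n\times\nu$ block $\mathbf X_a$. The law of $\mathbf X_a$ is invariant under right multiplication by orthogonal matrices. Its conditional law given $\mathbf X_a\mathbf X_a^T$ is therefore the same under all these measures.

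Under $Q$, the matrix $\mathbf X_a\mathbf X_a^T$ is Wishart with $\nu$ degrees of freedom. Under $Q_{a,\tau}$ it has the law of $\mathbf W+\tau\zeta\zeta^T$, where $\mathbf W$ is Wishart with $\nu-1\ge n$ degrees of freedom and $\zeta$ is an independent standard normal vector. Since $\mathbf W$ has a density and translation is continuous in $L^1$, we have $Q_{a,\tau}\to Q_{a,0}$ in total variation as $\tau\to0$.

Taylor's formula for $\log\Gamma$, with $(\log\Gamma)''(t)\le1/(t-1)$ for $t>1$, gives $\mathrm{KL}(\chi^2_l\|\chi^2_{l-1})\le1/\{4(l-3)\}$ for $l>3$. By (C.3),

$$\mathrm{KL}(Q\|Q_{a,0})=\sum_{i=0}^{n-1}\mathrm{KL}\left(\chi^2_{\nu-i}\,\|\,\chi^2_{\nu-i-1}\right)\le\frac n{4(\nu-n-2)}\le C_\gamma$$

for large $n$, with $C_\gamma$ depending only on $\gamma$. Jensen's inequality under $Q$ then gives $\int\sqrt{dQ_{1,0}\,dQ_{2,0}}\ge e^{-C_\gamma}$.

Put $\pi_\gamma=e^{-2C_\gamma}/8$. By (C.5), $\int\min(dQ_{1,\tau},dQ_{2,\tau})\ge2\pi_\gamma$ for all sufficiently small $\tau$, depending on $n$. Hence, for every rule, there is an $a$ with

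$$Q_{a,\tau}(\check\jmath=3-a)\ge\pi_\gamma.\tag{A-5}$$

*The hypotheses favour different graphs.* Realize the data under $H_{a,\tau}$ as one standard normal matrix times $\Sigma^{1/2}$. At $\tau=0$ both matrices $\hat\Sigma_j$ are still positive definite almost surely. Since $\Sigma^{-1}=I+(\tau^{-1}-1)vv^T$, for fixed $n$ we have almost surely

$$\lim_{\tau\to0}\frac{2\tau}nL_j=\ell_j:=v^T\hat\Sigma_jv\big|_{\tau=0}.$$

Let $\omega=\sum_{i\in I_a}v_i^2$. Using $\mathbb E[S\mid v]=I-vv^T$ at $\tau=0$, we find

$$\mathbb E[\ell_{3-a}\mid v]=1-\sum_iv_i^4,\qquad\mathbb E[\ell_a\mid v]=1-\omega^2-\sum_{i\notin I_a}v_i^4 .$$

Given $v$, each $\ell_j$ is a sum of terms $e^TSe$, each distributed as its mean times $\chi_n^2/n$. By Minkowski's inequality, the conditional standard deviation of $\ell_j$ is at most $\sqrt{2/n}$.

Moreover, $\sum_iv_i^4\to0$ and $\omega\to\omega_0=\beta/(\gamma-\beta)\in(0,1)$ in probability. Therefore, in probability,

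$$\ell_{3-a}/\ell_a\to(1-\omega_0^2)^{-1}>1+\omega_0^2 .$$

Take $n$ large and then $\tau>0$ small. Under $H_{a,\tau}$, we then have $L_{3-a}\ge(1+\omega_0^2)L_a$ with probability at least $1-\pi_\gamma/2$. Together with (A-5), this shows that $L_{\check\jmath}\ge(1+\omega_0^2)\min(L_1,L_2)$ with probability at least $\pi_\gamma/2$. This holds on average over $v$, and hence for some $v$. Take $c_\gamma=\min(\omega_0^2,\pi_\gamma/2)$. □

## C Basic results used in the proofs

(C.1) *Weyl's formula* (Anderson et al., 2010). There is $c_p>0$ such that, for every nonnegative Borel function $F$ on the symmetric $p\times p$ matrices that is invariant under orthogonal conjugation,

$$\int F(H)\,dH=c_p\int_{\mathbb R^p}F(\operatorname{diag}t)\prod_{i<k}|t_i-t_k|\,dt .$$

(C.2) *Smallest singular value* (Davidson and Szarek, 2001). For $n\ge p$ and $t>0$, the smallest singular value of an $n\times p$ standard normal matrix is below $\sqrt n-\sqrt p-t$ with probability at most $e^{-t^2/2}$.

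(C.3) *Bartlett's decomposition* (Muirhead, 1982). Consider an $n\times n$ Wishart matrix with identity scale and $\nu\ge n$ degrees of freedom. The entries of its Cholesky factor are independent. Those below the diagonal are standard normal, and the squared diagonal entries have laws $\chi^2_\nu,\dots,\chi^2_{\nu-n+1}$.

(C.4) *Mean central limit theorem* (Goldstein, 2010). If $V_1,\dots,V_g$ are independent, identically distributed and centred, with variance $v>0$, then

$$\Big|\,\mathbb E\Big|\sum_{i=1}^gV_i\Big|-\sqrt{2gv/\pi}\,\Big|\le\mathbb E|V_1|^3/v .$$

(C.5) *Le Cam's inequality.* Any two probability measures satisfy

$$\int\min(dP,dP')\ge\tfrac12\left(\int\sqrt{dP\,dP'}\right)^2.$$
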